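\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathtools}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\Y{\mathcal{Y}}
\def\ve{\varepsilon}
\def\wt{\widetilde}

\begin{document}

\title{\textbf{Point Identification of the Discount Factor by Convexity in Dynamic Discrete Choice Models with Unbounded States}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that convexity or concavity of per-period payoffs can point identify the discount factor in stationary dynamic discrete choice models, without exclusion restrictions or a parametric payoff. We assume that payoffs are Lipschitz, that staying in an outside option pays zero, and that two or more unbounded state variables follow a vector autoregression. Under a condition on how today's action affects tomorrow's marginal choice at large states, the discount factor is identified for any number of actions when the shock distribution is known. With two actions and a sign condition, it is identified even when that distribution is unknown. If the discount factor is positive, the distribution and the normalized payoff are then also identified up to location and scale. We verify the conditions, for almost every value of one cost coefficient, in an entry model with bounded switching costs and two state variables of unequal persistence. A related argument identifies firm-specific discount factors in entry games with convex profits and bounded strategic effects. Identification is at infinity. It can fail with one state variable, on a bounded region, or when monotonicity replaces convexity.
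\end{abstract}

\section{Introduction}

The discount factor governs what a dynamic discrete choice model predicts about any policy that moves payoffs over time. Choice probabilities do not reveal it when payoffs are unrestricted \citep{rust94,mt02}. In stationary models, the established remedies impose equalities, such as an exclusion restriction \citep{ad20} or a payoff that is linear in parameters \citep{ksss18}. They also take the distribution of the shocks as known. Economic theory says little about that distribution, and many of its implications for payoffs are inequalities. A profit function, for instance, is convex in prices whatever the technology. This paper shows that such an inequality can determine both the discount factor and the shock distribution.

\citet{hks26} introduced shape restrictions into this problem. With finitely many states and a known shock distribution, their equality restrictions can point identify the discount factor, while monotonicity and concavity confine it to a union of intervals. They observe that the inequalities are informative only if they are close to binding. Our starting point is that, on an unbounded state space, convexity is bound to come close to binding. A convex function with bounded slope becomes locally affine far from the origin in almost every direction. The option value of today's action behaves differently. It bends where tomorrow's choice switches, and with two or more state variables the switching set can extend to infinity. A wrong discount factor leaves part of this bend in the implied payoff, which then violates convexity.

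This paper makes three contributions. All of them assume Lipschitz payoffs, a zero payoff from staying in the outside option, and continuous states that follow a vector autoregression with additive innovations.

First, convexity or concavity point identifies the discount factor $\beta$ for any number of actions when the shock distribution is known (Proposition \ref{prop:known}). The identifying condition concerns the effect of today's action on tomorrow's marginal choice at large states (Assumption \ref{assn:margin}). The result is global in $\beta\in[0,1)$, does not use finite dependence, and allows an unknown scrap value. It covers strictly convex payoffs, for which every one of the inequalities is slack.

Second, with two actions and one further sign condition, the shock distribution can be left unrestricted (Proposition \ref{prop:unknown}). The discount factor remains identified. If $\beta>0$, the distribution of the shock difference and the normalized payoff are identified up to location and scale. This has no static counterpart, because an increasing convex transformation preserves the convexity of a static index. The conditions are mild in the standard entry model with bounded switching costs. With a revenue shifter and a cost shifter of unequal persistence, they hold for every convex or concave Lipschitz profit function and almost every value of one cost coefficient (Proposition \ref{prop:primitive}).

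Third, we study entry games in which profits are convex and the effects of rivals' actions and of lagged actions are bounded. Suppose a firm has a positive sunk cost and, in some regular direction, is profitable today and marginal tomorrow. Then its discount factor is identified without knowledge of any shock distribution (Proposition \ref{prop:game}). We do not assume exchangeability, zero cross-differences, or the irrelevance of rivals' lagged actions.

These are identification-at-infinity results. In a smooth entry model with known shocks, convexity on a ball of radius $R$ leaves an identified set of diameter $O(1/R)$ (Proposition \ref{prop:rate}). Point identification can fail on every such ball, with a single state variable, under monotonicity, or without the zero outside payoff (Proposition \ref{prop:fail}).

\subsection{Related literature}

The closest paper is \citet{hks26}, from which we take the question and the idea of checking the shape of the payoff that each candidate discount factor implies. The representation of that payoff goes back to \citet{hm93} and \citet{am11}. Other routes to the discount factor use nonstationarity \citep{bcnp16,ll26a}. In games, \citet{ll26b} study identification from variation in transition laws and rivals' policies, with known shocks. In deterministic growth theory, \citet{ms99} use concavity to bound the discount factor from an observed policy. We know of no earlier result that point identifies the discount factor of a discrete choice model from payoff inequalities that are all slack.

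A second literature relaxes the shock distribution. \citet{nt14} obtain bounds with finitely many states. \citet{blevins14} and \citet{chen17} use exclusion restrictions, and \citet{bsx21} use payoffs that are linear in parameters. In static binary choice, \citet{matzkin92} identifies the utility and the distribution from restrictions such as homogeneity. Proposition \ref{prop:unknown} is a dynamic analog of her result in which convexity takes the place of these equalities.

Identification at infinity originates in selection models \citep{chamberlain86}. \citet{taber00} and \citet{hn07} apply it to finite-horizon dynamic choice, and \citet{tamer03} uses extreme covariates to fix rivals' actions, a device we borrow in Section \ref{sec:game}. Those arguments typically make other decisions certain. Ours keeps tomorrow's decision uncertain and uses large states to remove the curvature of the payoff. The last step of Lemma \ref{lem:sign} is a classical Fourier argument, related to the completeness of location families \citep{mattner93}.

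Section \ref{sec:single} treats single-agent models. Section \ref{sec:examples} gives primitive conditions, the rate, and the counterexamples. Section \ref{sec:game} turns to games, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Identification in Single-Agent Models}\label{sec:single}

Throughout, $\W\subset\R^d$ is a nonempty open convex cone, such as $\R^d$ or the positive orthant. A \emph{direction} is a nonzero $\omega\in\W$. The recession function of $f:\W\to\R$ is $f^\infty(\omega)\coloneqq\lim_{s\to\infty}f(s\omega)/s$. It exists when $f$ is Lipschitz and convex or concave, and it extends continuously to the closure of $\W$. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Framework and basic assumptions}

An infinitely lived agent with discount factor $\beta\in[0,1)$ chooses an action $k\in\{0,\ldots,K-1\}$ in each period. The observed state is $x=(w,y)\in\W\times\Y$, where $\Y$ is finite. Action $k$ pays $u_k(x)+\ve_k$.

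\begin{assumption}[Transitions and shocks]\label{assn:trans}
(a) After action $k$, the next state is $(Aw+e,y')$, where $(e,y')$ is drawn from a law $q(\cdot|y,k)$ that does not depend on $w$, the shocks, or the past. The matrix $A$ is invertible, $\sup_t\|A^t\|<\infty$, $A\W\subset\W$, and $\W+e\subset\W$ almost surely. For some $c>0$, $\exp(c|e|)$ is integrable under every $q(\cdot|y,k)$. (b) The shocks $\ve=(\ve_0,\ldots,\ve_{K-1})$ are i.i.d.\ over time and independent of the state. Their law $F$ has a positive density on $\R^K$ and a finite mean.
\end{assumption}

\begin{assumption}[Payoffs]\label{assn:payoff}
(a) The functions $u_k(\cdot,y)$ are Lipschitz, and they are either all convex or all concave. (b) There is a known nonempty set $\Y_0\subset\Y$ such that $u_0(w,y)=0$ and $q(y'\in\Y_0|y,0)=1$ for all $w\in\W$ and $y\in\Y_0$.
\end{assumption}

For a price-taking firm, the Lipschitz condition says that net supplies are bounded. The choice $\Y_0=\Y$ is the usual normalization of one action. In an entry model, $\Y_0$ may instead contain only the inactive state, which leaves the scrap value unknown.

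Define $Q_kf(w,y)\coloneqq\int f(Aw+e,y')\,q(de,dy'|y,k)$. The integrated and choice-specific value functions are the unique solution with linear growth of
\begin{equation}\label{eq:bellman}
v_k=u_k+\beta Q_kV,\qquad V(x)=E\max_k\{v_k(x)+\ve_k\}.
\end{equation}
The researcher knows $A$, $q$, and the choice probabilities $p_k(x)$ on $\W\times\Y$. A \emph{structure} is a triple $(\beta,u,F)$ that satisfies Assumptions \ref{assn:trans} and \ref{assn:payoff}. Two structures are \emph{observationally equivalent} if they generate the same choice probabilities. Objects with a tilde belong to an alternative structure. Later conditions are placed on the true structure only.

Let $\Delta_k\coloneqq v_k-v_0$ and $\psi\coloneqq V-v_0$. Iterating $V=u_0+\psi+\beta Q_0V$ gives $V=\sum_{t\ge0}\beta^tQ_0^t(u_0+\psi)$. Since $Q_0^tu_0=0$ on $\W\times\Y_0$, on this set we have
\begin{equation}\label{eq:rep}
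\Delta_k=T_k+\sum_{t\ge1}\beta^tH_{kt},
\end{equation}
where
\[
T_k\coloneqq u_k+\sum_{t\ge1}\beta^tQ_kQ_0^{t-1}u_0,\qquad H_{kt}\coloneqq(Q_k-Q_0)Q_0^{t-1}\psi .
\]
We call $T_k$ the \emph{normalized payoff}. It is the payoff from taking action $k$ once and action $0$ thereafter, and it equals $u_k$ when $\Y_0=\Y$. It is convex or concave in $w$ along with the payoffs. The term $H_{kt}$ is the effect of today's action on the option value $t$ periods ahead.

\subsection{The model at large states}

A sequence $w_n\in\W$ \emph{diverges in direction} $\omega$ if $w_n/s_n\to\omega$ for some $s_n\to\infty$. For $z\in\R^d$ and large $n$, write
\[
\delta_nf(z)\coloneqq f(w_n+z)-f(w_n).
\]
A Lipschitz function $f$ is \emph{flat along} $\omega$, with slope $g$, if $\delta_nf(z)\to g\cdot z$ for every $z$ and every such sequence.

A direction $\omega$ is \emph{smooth} if every $u_k^\infty(\cdot,y)$ is differentiable at $A^t\omega$ for all $t\ge0$. Almost every direction is smooth. There is a \emph{tie} at $\omega$ if, for some $y$, more than one action maximizes $v_k^\infty(\omega,y)$.

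\begin{lemma}\label{lem:flat}
Suppose Assumptions \ref{assn:trans} and \ref{assn:payoff}(a) hold.

(a) A convex or concave Lipschitz function $f$ is flat along every direction at which $f^\infty$ is differentiable. If any $f$ that has a recession function is flat along $\omega$ with slope $g$, then $g=\nabla f^\infty(\omega)$ and $g\cdot\omega=f^\infty(\omega)$.

(b) If $f(\cdot,y')$ is flat along $A\omega$ for all $y'$, then $Q_kf(\cdot,y)$ is flat along $\omega$. A convergent series of functions that are flat along $\omega$ and have summable Lipschitz constants is flat along $\omega$.

(c) The functions $V$ and $v_k$ are Lipschitz in $w$ and have recession functions, which satisfy
\begin{equation}\label{eq:recession}
v_k^\infty(\omega,y)=u_k^\infty(\omega,y)+\beta\sum_{y'}q(y'|y,k)V^\infty(A\omega,y'),\qquad V^\infty=\max_kv_k^\infty .
\end{equation}
Each $V(\cdot,y)$ is flat along almost every direction. It is also flat along every smooth direction $\omega$ such that there is no tie at $A^t\omega$ for any $t\ge0$.
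\end{lemma}

The information about $\beta$ lies in the exceptional directions where tomorrow's choice is a tie.

\begin{definition}[Margin]\label{def:margin}
A margin consists of an action $k\ne0$, a state $y\in\Y_0$, and a sequence $w_n$ that diverges in a smooth direction $\omega$, such that the following hold for two actions $j\neq l$ and a nonempty set $\Y^*\subset\Y$.
\begin{enumerate}
\item[(i)] There is no tie at $A^t\omega$ for any $t\ge2$.
\item[(ii)] At the states $(Aw_n,y')$ with $y'\in\Y^*$, $v_j-v_l$ converges to a finite limit $c(y')$, and $v_i-v_l\to-\infty$ for $i\notin\{j,l\}$. For each $y'\notin\Y^*$, the value of one action exceeds all others by an amount that tends to infinity.
\item[(iii)] The gradient $\alpha\coloneqq\nabla(v_j^\infty-v_l^\infty)(A\omega,y')$ is nonzero and is the same for all $y'\in\Y^*$.
\end{enumerate}
\end{definition}

The gradient in (iii) exists by (i) and Lemma \ref{lem:flat}. Condition (ii) says that tomorrow's choice remains uncertain between $j$ and $l$ in the states $\Y^*$ and becomes certain in the others. It implies $\alpha\cdot A\omega=0$, so margins exist only if $d\ge2$.

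At a margin, define a signed measure on $\R$ and its total mass by
\[
\nu(B)\coloneqq q\big(y'\in\Y^*,\,c(y')+\alpha\cdot e\in B\,\big|\,y,k\big)-q\big(y'\in\Y^*,\,c(y')+\alpha\cdot e\in B\,\big|\,y,0\big),\quad \theta\coloneqq\nu(\R).
\]
Thus $\nu\ne0$ means that today's action changes the distribution of tomorrow's marginal choice index.

\begin{assumption}[Relevant margins]\label{assn:margin}
The true structure has a margin with $\nu\ne0$ and $\theta\ge0$, and a margin with $\nu\ne0$ and $\theta\le0$.
\end{assumption}

One margin is enough if it has $\nu\neq0$ and $\Y^*=\Y$, because then $\theta=0$. Section \ref{sec:primitive} constructs such a margin from primitives.

Let $G$ be the distribution function of $\ve_l-\ve_j$. For a bounded measurable $f:\R\to\R$, define
\[
h_f(r)\coloneqq\int\left(\int_0^rf(s+t)\,dt\right)\nu(ds).
\]
The next lemma shows that only one term of \eqref{eq:rep} keeps any curvature at a margin.

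\begin{lemma}\label{lem:limit}
At a margin, $T_k(\cdot,y)$ and $H_{kt}(\cdot,y)$, $t\ge2$, are flat along $\omega$. Moreover, there is a vector $g_1$ with $g_1\cdot\omega=H_{k1}^\infty(\omega,y)$ such that, at $y$,
\[
\delta_nH_{k1}(z)\to g_1\cdot z+h_G(\alpha\cdot Az)\quad\text{for all }z\in\R^d .
\]
\end{lemma}

The following lemma determines which way this curvature can go.

\begin{lemma}\label{lem:sign}
Let $\nu\ne0$ be a finite signed measure with mass $\theta$ and $\int\exp(c|s|)\,|\nu|(ds)<\infty$ for some $c>0$. Let $f$ be bounded, measurable, and not almost everywhere zero. Suppose $f(t)\to0$ as $t\to-\infty$ and $\int_t^{t+1}f\to\ell$ as $t\to\infty$. If $h_f$ is convex, then $\ell\theta>0$. If $h_f$ is concave, then $\ell\theta<0$.
\end{lemma}

\subsection{Identification of $\beta$ with a known shock distribution}

\begin{proposition}\label{prop:known}
Suppose Assumptions \ref{assn:trans}--\ref{assn:margin} hold. If the structure $(\wt\beta,\wt u,F)$ is observationally equivalent to $(\beta,u,F)$, then $\wt\beta=\beta$ and $\wt T_k=T_k$ on $\W\times\Y_0$ for all $k$.
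\end{proposition}
\textit{Proof sketch.} The two structures have the same $\Delta_k$ and $H_{kt}$. By Lemma \ref{lem:limit}, the increments of $\wt T_k$ at a margin converge to a linear function plus $(\beta-\wt\beta)h_G$. If $\wt\beta\ne\beta$, Lemma \ref{lem:sign} forces $\theta$ to have the same strict sign at both margins, which Assumption \ref{assn:margin} excludes.

\medskip
The alternative payoffs may have kinks anywhere, and the researcher need not know whether payoffs are convex or concave. Powers of $\beta$ above the first drop out in the limit. The multiple roots that can arise under equality restrictions \citep{ad20,hks26} therefore do not occur.

\subsection{Identification of $\beta$ with an unknown shock distribution}

Let $K=2$, take $(j,l)=(1,0)$, and drop the subscript $k=1$ from $\Delta_k$, $T_k$, and $H_{kt}$. Then $p_1=G(\Delta)$, and choices depend on $F$ only through $G$. The following is the main result of the paper.

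\begin{proposition}\label{prop:unknown}
Suppose $K=2$ and Assumptions \ref{assn:trans}--\ref{assn:margin} hold. Suppose also that $\Delta^\infty(\omega,y)$ is nonzero and has the same sign at the two margins of Assumption \ref{assn:margin}. Let $(\wt\beta,\wt u,\wt F)$ be any structure that is observationally equivalent to $(\beta,u,F)$. Then (a) $\wt\beta=\beta$. (b) If $\beta>0$, there are constants $\mu\in\R$ and $\sigma>0$ such that
\[
\wt G(\mu+\sigma t)=G(t)\ \text{ for all }t\in\R,\qquad \wt T=\mu+\sigma T\ \text{ on }\W\times\Y_0 .
\]
\end{proposition}
\textit{Proof sketch.} The two choice indices are linked by $\wt\Delta=\phi(\Delta)$, where $\phi=\wt G^{-1}\circ G$. Both are flat along almost every direction, so $\phi$ has an asymptotic slope at each end. Let $\lambda$ be the slope at the end where today's index lies. At a margin, the nonlinear part of $\wt T$ converges to $h_f$ with $f=(\lambda\beta-\wt\beta\phi')G$. Lemma \ref{lem:sign} gives $f=0$. If $\wt\beta>0$, then $\phi$ is affine, its slope is $\lambda$, and $\wt\beta=\beta$. The case $\wt\beta=0$ is settled by the shape of the level sets of $p_1$.

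\medskip
With a single margin, the sign condition only says that today's choice is not also a tie. Location and scale can never be identified when $F$ is unknown. The requirement $\beta>0$ in (b) is also needed. If $\beta=0$, $u_0=0$, and $u_1$ is convex, then $u_1$ can be replaced by $\phi(u_1)$ for any smooth convex $\phi$ whose slope lies between two positive constants. When $\Y_0\ne\Y$, we identify $T$ but do not separate entry costs from scrap values; see \citet{as14} on that problem.

\section{Examples: Dynamic Entry and Investment Models}\label{sec:examples}

\subsection{Primitive conditions}\label{sec:primitive}

\begin{example}[Entry and exit]\label{ex:entry}
A firm is inactive ($k=0$) or active ($k=1$), $y\in\{0,1\}$ is its last action, and $0\in\Y_0$. The law of $e$ does not depend on $(y,k)$. The sunk cost $\kappa(w)\coloneqq u_1(w,1)-u_1(w,0)-u_0(w,1)$ is bounded below by a positive constant.
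\end{example}

\begin{example}[Investment]\label{ex:invest}
The set $\Y$ is a singleton and $K=2$. Action $1$ adds a nonzero constant to the first coordinate of $e$. Since $A$ is invertible, the effect on the state does not vanish after any finite number of periods.
\end{example}

Let $\iota_1$ and $\iota_2$ be the first two unit vectors. In the next proposition, $w_1$ is a revenue shifter, $w_2$ is a cost shifter, and $\tau$ is a cost coefficient.

\begin{proposition}\label{prop:primitive}
Let $\W$ be $\R^d$ or the positive orthant, with $d\ge2$. Let $A=\mathrm{diag}(\rho_1,\ldots,\rho_d)$ with $0<\rho_i\le1$, $\rho_1\ne\rho_2$, and $\max\{\rho_1,\rho_2\}=\max_i\rho_i$. Let $\pi$ be any convex or concave Lipschitz function with $\pi^\infty(\iota_1)>0$. Then the following holds for almost every $\tau>\pi^\infty(\iota_2)$. In Examples \ref{ex:entry} and \ref{ex:invest}, every structure for which
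\[
u_0(w,y)\quad\text{and}\quad u_1(w,y)-[\pi(w)-\tau w_2]
\]
are bounded satisfies the conditions of Propositions \ref{prop:known} and \ref{prop:unknown}. If $\pi^\infty$ is differentiable on the positive orthant, this holds for every $\tau>\pi^\infty(\iota_2)$.
\end{proposition}

The exceptional set of $\tau$ does not depend on $\beta$ or $F$. The researcher is not assumed to know that the payoff has this form or that the sunk cost is bounded. For a concrete case, take $d=2$, Gaussian autoregressions with $\rho_1\ne\rho_2$, $u_0=0$, and
\begin{equation}\label{eq:example}
u_1(w,y)=\sqrt{1+w_1^2+w_2^2}-\tau w_2-\kappa(1-y),\qquad\tau>1,\ \kappa>0 .
\end{equation}
The Hessian is positive definite at every state. Even so, for any $\beta>0$, Assumptions \ref{assn:trans} and \ref{assn:payoff} identify $\beta$, and they identify $G$ and the normalized payoff up to location and scale.

This case also gives the intuition. Far from the origin, the level curves of the entry probability are locally straight, except where tomorrow's choice switches. On one side of that set, the firm will be inactive tomorrow and incumbency is worthless. On the other side, it will be active and entering today saves $\kappa$ tomorrow. The level curves therefore shift by $\beta\kappa$ payoff units as they cross. The curves of incumbents and entrants lie $\kappa$ units apart. The ratio of the two distances is $\beta$, whatever the shock distribution, and the profile of the shift reveals $G$.

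Assumption \ref{assn:margin} also accommodates sunk costs that grow with the state. Entry and exit ties then occur in different directions. An exit margin has $\Y^*=\{1\}$ and $\theta=1$, and an entry margin has $\Y^*=\{0\}$ and $\theta=-1$.

\subsection{Convexity on a bounded region}\label{sec:rate}

Consider Example \ref{ex:entry} with $F$ known, $u_0=0$, and $u_1(w,y)=\pi(w)-\kappa(1-y)$ for a constant $\kappa>0$, where $\pi$ now includes all operating costs. Here $H_t=0$ for $t\ge2$, and $H\coloneqq H_1$ does not depend on $y$. A candidate discount factor $b\in[0,1)$ reproduces the data when it is paired with the profit function
\begin{equation}\label{eq:pib}
\pi_b\coloneqq\pi+(\beta-b)H .
\end{equation}
Let $\mathcal{B}_R$ be the set of $b$ for which $\pi_b$ is convex or concave on $\{w\in\W:|w|\le R\}$.

\begin{proposition}\label{prop:rate}
In this model, suppose Assumptions \ref{assn:trans} and \ref{assn:payoff} hold and $\pi$ is twice continuously differentiable with $\|\nabla^2\pi(w)\|\le C/(1+|w|)$. Suppose there is a direction $\omega$ such that $\pi^\infty$ vanishes at $A\omega$ and has a nonzero gradient there. Then $\sup_{b\in\mathcal{B}_R}|b-\beta|=O(1/R)$ as $R\to\infty$.
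\end{proposition}

The proposition covers \eqref{eq:example}. It does not require unequal persistence, so with known shocks $\beta$ is point identified in this model even when $A$ is a multiple of the identity.

\subsection{The role of the assumptions}

\begin{proposition}\label{prop:fail}
Let $0<\beta<1$. For (a)--(c), take the entry model of Section \ref{sec:rate} with $\W=\R^d$, logit shocks, nondegenerate Gaussian innovations, and a convex, Lipschitz, twice continuously differentiable $\pi$.

(a) (Bounded region.) If $\nabla^2\pi$ is positive definite everywhere, then $\mathcal{B}_R$ contains a neighborhood of $\beta$ for every $R$.

(b) (One state variable.) If $d=1$, $\pi'\ge c$, and $\pi''(w)\ge c/(1+|w|)^3$ for some $c>0$, then $\pi_b$ is convex and Lipschitz on $\R$ for all $b$ near $\beta$.

(c) (Monotonicity.) If every partial derivative of $\pi$ is bounded away from zero, then for all $b$ near $\beta$, $\pi_b$ is Lipschitz and its partial derivatives have the same signs as those of $\pi$.

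(d) (No zero payoff.) In the general model with convex payoffs, if Assumption \ref{assn:payoff}(b) is dropped, then every $b\in(0,\beta]$ is consistent with the data.
\end{proposition}

The function $\pi(w)=2w+\sqrt{1+w^2}$ satisfies the conditions of (a)--(c). Since $H$ is bounded and Lipschitz, $\pi_b$ is Lipschitz and has the same recession function as $\pi$ for every $b$. Growth conditions alone therefore say nothing about $\beta$ in this model.

\section{Models of Dynamic Entry Games}\label{sec:game}

\subsection{Framework and basic assumptions}

We use the entry game of \citet{am07} with continuous market conditions. Each of $N$ firms chooses $a_i\in\{0,1\}$, and $y\in\{0,1\}^N$ is last period's action profile. Market conditions follow $w'=Aw+e$ as in Assumption \ref{assn:trans}(a), with a law of $e$ that does not depend on current or past actions. Firm $i$ earns $\ve_{i0}$ when inactive and $\pi_i(w,y,a_{-i})+\ve_{i1}$ when active, and it has discount factor $\beta_i\in[0,1)$. Shocks are private, independent across firms, and satisfy Assumption \ref{assn:trans}(b). The distribution function $G_i$ of $\ve_{i0}-\ve_{i1}$ is unknown. The data are the choice probabilities of one stationary Markov perfect equilibrium, which need not be continuous in $w$.

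\begin{assumption}[Profits]\label{assn:game}
Each $\pi_i(\cdot,y,a_{-i})$ is convex and Lipschitz, and it differs from $\bar\pi_i\coloneqq\pi_i(\cdot,0,0)$ by a bounded function.
\end{assumption}

Assumption \ref{assn:game} applies to the true and the alternative structures. The next assumption applies to the true structure only.

\begin{assumption}[A margin for firm $i$]\label{assn:gamemargin}
(a) The sunk cost $\kappa_i(w,y_{-i},a_{-i})\coloneqq\pi_i(w,(1,y_{-i}),a_{-i})-\pi_i(w,(0,y_{-i}),a_{-i})$ is at least $\kappa_0>0$. (b) There is a direction $\omega$ such that $\bar\pi_i^\infty(\omega)>0=\bar\pi_i^\infty(A\omega)$, $\bar\pi_i^\infty$ is differentiable at $\omega$, and $\bar\pi_j^\infty(\omega)\ne0$ for all $j$. (c) Every $\bar\pi_j^\infty$ that vanishes at $A\omega$, including $\bar\pi_i^\infty$, has a nonzero gradient there.
\end{assumption}

Firm-specific shifters are not needed. For example, parts (b) and (c) hold if every firm's profit is within a bounded distance of \eqref{eq:example} and $\rho_1<\rho_2$.

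\subsection{Identification of $\beta_i$}

\begin{proposition}\label{prop:game}
Suppose Assumptions \ref{assn:game} and \ref{assn:gamemargin} hold. (a) Every structure that satisfies Assumption \ref{assn:game} and has an equilibrium with the observed choice probabilities has $\wt\beta_i=\beta_i$. (b) Suppose also that $\beta_i>0$, $\bar\pi_j^\infty(A\omega)\ne0$ for $j\ne i$, $\bar\pi_j^\infty(A^2\omega)\ne0$ for all $j$, and $\bar\pi_i^\infty$ is differentiable at $A^2\omega$. Then $G_i$ is identified up to location and scale.
\end{proposition}
\textit{Proof sketch.} Along $\omega$, rivals' current actions become certain. As tomorrow's market passes from unprofitable to profitable, the value of incumbency moves from zero to the sunk cost, whatever equilibrium is played in between. A wrong discount factor leaves a bounded, nonconstant term in the limit of the implied profit. This is impossible because a bounded convex function on $\R^d$ is constant.

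\section{Conclusion}\label{sec:conclusion}

With Lipschitz payoffs, a zero outside payoff, and two or more unbounded autoregressive states, convexity or concavity point identifies the discount factor whenever the model has the margins of Assumption \ref{assn:margin} and the shock distribution is known. In binary choice, under a sign condition, the distribution need not be known, and it is itself identified up to location and scale if the agent is not myopic. Analogous conclusions hold in entry games with convex profits and bounded strategic effects.

We have not treated multiplicative innovations, payoffs with superlinear growth, or an unknown shock distribution with more than two actions. We also do not provide an estimator. Parameters identified at infinity often cannot be estimated at the parametric rate \citep{kt10}. Proposition \ref{prop:rate} suggests reporting bounds from the observed range of states, which tighten as that range grows.

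\appendix

\section{Proofs of Propositions and Lemmas}

We write $\Psi(t)\coloneqq\int_{-\infty}^tG(s)\,ds$, so that $E\max\{t+\ve_j,\ve_l\}=E\ve_l+\Psi(t)$.

\subsection{Proof of Lemma \ref{lem:flat}}

(a) Let $f$ be convex; the concave case follows by changing signs. Theorem 24.5 of \citet{rock70} states that if finite convex functions $f_n$ converge pointwise on an open convex set and $\zeta_n\to\omega$ in that set, then the subgradients of $f_n$ at $\zeta_n$ approach the subdifferential of the limit at $\omega$. Apply it to $f_n(\zeta)=f(s_n\zeta)/s_n$, which converges to $f^\infty$. It follows that subgradients $g_n$ and $g_n'$ of $f$ at $w_n$ and $w_n+z$ converge to $\nabla f^\infty(\omega)$. Since $g_n\cdot z\le\delta_nf(z)\le g_n'\cdot z$, the function $f$ is flat along $\omega$.

Now let $f$ be flat along $\omega$ with slope $g$, and fix $z$ and $\epsilon>0$. Because flatness holds for all sequences, $|f(s\zeta+z)-f(s\zeta)-g\cdot z|\le\epsilon$ for all large $s$ and all $\zeta$ in some neighborhood of $\omega$. Add $\lfloor hs\rfloor$ consecutive increments starting at $s\omega$, divide by $s$, and let $s\to\infty$. For small $h>0$, this gives
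\[
|f^\infty(\omega+hz)-f^\infty(\omega)-h\,g\cdot z|\le h\epsilon .
\]
The Lipschitz function $f^\infty$ thus has directional derivatives $g\cdot z$ at $\omega$, so its gradient there is $g$. Taking $z=\omega$ gives $g\cdot\omega=f^\infty(\omega)$.

(b) For each $e$, the sequence $Aw_n+e$ diverges in direction $A\omega$. Increments are bounded by the Lipschitz constants, so both claims follow from dominated convergence.

(c) Fix the initial $y$. Regard a policy $\varsigma$ as a possibly randomized rule that maps the history of discrete states, shocks, actions, and innovations into an action $a_t$. Under a fixed policy, the law of this history does not depend on the initial $w$. The continuous state at date $t$ is $A^tw+\eta_t$, where $\eta_t$ is a function of the innovations and $E|\eta_t|\le Ct$ uniformly over policies. The value of the policy is
\[
J(\varsigma,w)=\sum_{t\ge0}\beta^tE\big[u_{a_t}(A^tw+\eta_t,y_t)+\ve_{a_t,t}\big].
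\]
These functions share a Lipschitz constant, and $V(w,y)=\max_\varsigma J(\varsigma,w)$. Hence $V$ and $v_k$ are Lipschitz.

Let $M$ be the set of nonnegative arrays $m=(m_t(k,y'))$ such that $\sum_km_0(k,\cdot)$ is the point mass at $y$ and $\sum_km_{t+1}(k,y'')=\sum_{k,y'}m_t(k,y')q(y''|y',k)$. It is compact in the product topology. Every policy induces an element of $M$ through the laws of $(a_t,y_t)$. Every element is induced by a randomized policy that depends only on $(t,y_t)$. If $\varsigma$ induces $m$, then $J(\varsigma,w)$ differs from $\sum_t\beta^t\sum_{k,y'}m_t(k,y')u_k(A^tw,y')$ by at most a constant that does not depend on $(\varsigma,w)$. Therefore, if $w_n/s_n\to\omega$,
\[
\frac{J(\varsigma,w_n)}{s_n}\to L(m,\omega)\coloneqq\sum_{t\ge0}\beta^t\sum_{k,y'}m_t(k,y')\,u_k^\infty(A^t\omega,y')
\]
uniformly over policies. Thus $V^\infty(\omega,y)=\max_{m\in M}L(m,\omega)$ exists. Evaluating \eqref{eq:bellman} at $s\omega$, dividing by $s$, and taking limits gives \eqref{eq:recession}.

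Let $\omega$ be smooth. By dominated convergence, $L(m,\cdot)$ is differentiable at $\omega$, and $L(m,\omega)$ and $\nabla L(m,\omega)$ are continuous in $m$. We claim that $V(\cdot,y)$ is flat along $\omega$ if all maximizers of $L(\cdot,\omega)$ have the same gradient $g$. Let $\varsigma_n$ be optimal at $w_n$ and induce $m^n$. Every limit point of $m^n$ is a maximizer. By (a), the payoffs are flat along each $A^t\omega$. Their increments converge uniformly over bounded shifts of the sequence, and each $\eta_t$ is tight uniformly over policies. Hence
\[
V(w_n+z,y)-V(w_n,y)\ge J(\varsigma_n,w_n+z)-J(\varsigma_n,w_n)=\nabla L(m^n,\omega)\cdot z+o(1)=g\cdot z+o(1).
\]
Replacing $(w_n,z)$ by $(w_n+z,-z)$ gives the reverse inequality and proves the claim.

If $V^\infty(\cdot,y)$ is differentiable at $\omega$, every maximizer has gradient $\nabla V^\infty(\omega,y)$, because $L(m,\cdot)$ touches $V^\infty(\cdot,y)$ from below at $\omega$. By Rademacher's theorem, this covers almost every direction. Finally, telescoping \eqref{eq:recession} gives
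\[
V^\infty(\omega,y)-L(m,\omega)=\sum_{t\ge0}\beta^t\sum_{k,y'}m_t(k,y')\,(V^\infty-v_k^\infty)(A^t\omega,y').
\]
A maximizer therefore uses only optimal actions at every date with $\beta^t>0$. If there is no tie at any $A^t\omega$, all maximizers define the same function $L(m,\cdot)$, and the claim applies. \qedsymbol

\subsection{Proof of Lemma \ref{lem:limit}}

By Lemma \ref{lem:flat}, the payoffs are flat along $A^t\omega$ for $t\ge0$, and $V$ is flat along $A^t\omega$ for $t\ge2$. Hence each $v_i$ is flat along $A^t\omega$ for $t\ge1$, and $\psi=V-v_0$ is flat along $A^t\omega$ for $t\ge2$. Lemma \ref{lem:flat}(b) now shows that $T_k$ and $H_{kt}$, $t\ge2$, are flat along $\omega$. The Lipschitz constants of the $H_{kt}$ are bounded in $t$ because $\sup_t\|A^t\|<\infty$.

Put $l(y')=l$ for $y'\in\Y^*$, and let $l(y')$ be the dominant action for $y'\notin\Y^*$. For fixed $z$ and $y'\in\Y^*$, flatness gives $(v_j-v_l)(Aw_n+z,y')\to c(y')+\alpha\cdot z$. The value differences that diverge at $Aw_n$ also diverge at $Aw_n+z$. By dominated convergence in \eqref{eq:bellman},
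\[
\psi(Aw_n+z,y')=\Delta_{l(y')}(Aw_n+z,y')+E\ve_{l(y')}+\mathbf{1}\{y'\in\Y^*\}\,\Psi(c(y')+\alpha\cdot z)+o(1).
\]
Evaluate this with $e+Az$ and with $e$ in place of $z$, and subtract. Then integrate against $q(\cdot|y,k)-q(\cdot|y,0)$, using bounded convergence. The $\Psi$ terms give $h_G(\alpha\cdot Az)$. The first terms give $g_1\cdot z$, where
\[
g_1\cdot z=\sum_{y'}[q(y'|y,k)-q(y'|y,0)]\,\nabla\Delta^\infty_{l(y')}(A\omega,y')\cdot Az .
\]
By Lemma \ref{lem:flat}(a), $\nabla\Delta^\infty_{l(y')}(A\omega,y')\cdot A\omega=\Delta^\infty_{l(y')}(A\omega,y')=\psi^\infty(A\omega,y')$. Hence $g_1\cdot\omega=H_{k1}^\infty(\omega,y)$. \qedsymbol

\subsection{Proof of Lemma \ref{lem:sign}}

Replacing $f$ by $-f$ reduces the concave case to the convex one. By bounded convergence,
\[
h_f(r+1)-h_f(r)=\int\left(\int_{r+s}^{r+s+1}f(t)\,dt\right)\nu(ds)
\]
tends to $0$ as $r\to-\infty$ and to $\ell\theta$ as $r\to\infty$. Convexity makes this difference nondecreasing, so $\ell\theta\ge0$. Suppose $\ell\theta=0$. Then $h_f$ is periodic and convex, hence constant, and
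\begin{equation}\label{eq:conv}
\int f(r+s)\,\nu(ds)=0\quad\text{for almost every }r .
\end{equation}

Let $\chi$ be a Schwartz function whose Fourier transform has compact support, and put $f_\chi=f*\chi$. This function is bounded and continuous, tends to zero at $-\infty$, and satisfies \eqref{eq:conv}. Taking Fourier transforms of tempered distributions gives $\hat\nu\hat f_\chi=0$, where $\hat\nu(t)=\int\exp(\mathrm{i}ts)\,\nu(ds)$. The exponential moment makes $\hat\nu$ real analytic, with each derivative bounded. Since $\nu\ne0$, its zeros are isolated. The compactly supported distribution $\hat f_\chi$ is therefore supported on a finite set. Thus $f_\chi$ is a finite sum of polynomials times complex exponentials, and boundedness makes it a trigonometric polynomial. A trigonometric polynomial that tends to zero at $-\infty$ is zero. Letting $\chi$ run through an approximate identity gives $f=0$ almost everywhere, a contradiction. \qedsymbol

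\subsection{Proof of Proposition \ref{prop:known}}

For a given $F$ with a positive density, the map from value differences to choice probabilities is injective \citep[Proposition 1]{hm93}. The two structures therefore have the same $\Delta_k$, and so the same $\psi$ and $H_{kt}$. By \eqref{eq:rep},
\[
\wt T_k=T_k+\sum_{t\ge1}(\beta^t-\wt\beta^t)H_{kt}\quad\text{on }\W\times\Y_0 .
\]
At a margin, Lemmas \ref{lem:flat}(b) and \ref{lem:limit} show that $\delta_n\wt T_k(z)$ converges to a linear function of $z$ plus $h_f(\alpha\cdot Az)$, where $f=(\beta-\wt\beta)G$. Pointwise limits preserve convexity and concavity, and the linear map $z\mapsto\alpha\cdot Az$ is onto $\R$. Hence $h_f$ is convex at both margins or concave at both.

If $\wt\beta\ne\beta$, Lemma \ref{lem:sign} applies at each margin with $\ell=\beta-\wt\beta$. It shows that $\theta$ is strictly positive at both margins or strictly negative at both. This contradicts Assumption \ref{assn:margin}. Thus $\wt\beta=\beta$, and $\wt T_k=T_k$ follows. \qedsymbol

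\subsection{Proof of Proposition \ref{prop:unknown}}

The map $\phi\coloneqq\wt G^{-1}\circ G$ is an increasing homeomorphism of $\R$, and observational equivalence means $\wt\Delta=\phi(\Delta)$. With $\Phi\coloneqq\wt\Psi\circ\phi$, we have $\wt\psi=E\wt\ve_0+\Phi(\Delta)$.

\emph{Step 1: $\phi$ is Lipschitz.} Take a margin and $y'\in\Y^*$. For every $z$,
\[
\wt\Delta(Aw_n+z,y')\to\phi(c(y')+\alpha\cdot z).
\]
The function $\wt\Delta$ is Lipschitz by Lemma \ref{lem:flat}(c), and $\alpha\ne0$. Hence $\phi$ is Lipschitz on $\R$. So is $\Phi$, with $\Phi'=G\phi'$ almost everywhere.

\emph{Step 2: asymptotic slopes.} Keep the same $y'$. The continuous function $\Delta^\infty(\cdot,y')$ vanishes at $A\omega$ with a nonzero gradient, so it is positive on an open set. By Lemma \ref{lem:flat}, applied to both structures, this set contains a direction $\zeta$ along which $\Delta(\cdot,y')$ and $\wt\Delta(\cdot,y')$ are both flat. Given any $t_n\to\infty$, continuity lets us choose $s_n\to\infty$ with $\Delta(s_n\zeta,y')=t_n$ for large $n$. For each $h\in\R$,
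\[
\Delta((s_n+h)\zeta,y')=t_n+h\Delta^\infty(\zeta,y')+o(1),\qquad
\wt\Delta((s_n+h)\zeta,y')=\phi(t_n)+h\wt\Delta^\infty(\zeta,y')+o(1).
\]
Put $\lambda_+=\wt\Delta^\infty(\zeta,y')/\Delta^\infty(\zeta,y')$, and define $\lambda_-$ in the same way from a direction where $\Delta^\infty(\cdot,y')$ is negative. Since $\phi$ is Lipschitz,
\begin{equation}\label{eq:phi}
\phi(t+r)-\phi(t)\to\lambda_\pm r\quad\text{as }t\to\pm\infty,\text{ locally uniformly in }r .
\end{equation}
Because $\Phi'=G\phi'$, the increment $\Phi(t+r)-\Phi(t)$ tends to $\lambda_+r$ as $t\to\infty$ and to $0$ as $t\to-\infty$, also locally uniformly.

\emph{Step 3: the limit of $\wt T$.} Consider either margin. By \eqref{eq:rep} and Lemmas \ref{lem:flat} and \ref{lem:limit},
\begin{equation}\label{eq:Dlimit}
\delta_n\Delta(z)\to g\cdot z+\beta h_G(\alpha\cdot Az),\qquad g\cdot\omega=\Delta^\infty(\omega,y)\ne0 .
\end{equation}
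Let $\lambda=\lambda_+$ if $\Delta^\infty(\omega,y)>0$ and $\lambda=\lambda_-$ otherwise. By the sign condition, $\lambda$ is the same at both margins. Since $\Delta(w_n,y)$ diverges, \eqref{eq:phi} shows that $\delta_n\wt\Delta(z)$ converges to $\lambda$ times the limit in \eqref{eq:Dlimit}.

For $t\ge2$ and every $y'$, the function $\Delta(\cdot,y')$ is flat along $A^t\omega$, and $\Delta^\infty(A^t\omega,y')\ne0$ because there is no tie. By Step 2, $\wt\psi(\cdot,y')$ is flat along $A^t\omega$. Hence $\wt H_t$ is flat along $\omega$.

For $t=1$, consider the increment $\wt\psi(Aw_n+e+Az,y')-\wt\psi(Aw_n+e,y')$. If $y'\notin\Y^*$, then $\Delta(Aw_n,y')$ tends to $\infty$ or to $-\infty$, and Step 2 shows that the limit of the increment is linear in $z$. If $y'\in\Y^*$, the limit is
\[
\Phi(c(y')+\alpha\cdot e+\alpha\cdot Az)-\Phi(c(y')+\alpha\cdot e).
\]
By bounded convergence, $\delta_n\wt H_1(z)$ converges to a linear function plus $h_{G\phi'}(\alpha\cdot Az)$.

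Apply \eqref{eq:rep} to the alternative structure. We find that $\delta_n\wt T(z)$ converges to a linear function plus $h_f(\alpha\cdot Az)$, where
\[
f=(\lambda\beta-\wt\beta\phi')\,G .
\]
Thus $h_f$ is convex at both margins or concave at both. The function $f$ is the same at the two margins. It is bounded, tends to zero at $-\infty$, and satisfies $\int_t^{t+1}f\to\lambda\beta-\wt\beta\lambda_+$ as $t\to\infty$. If it were not almost everywhere zero, Lemma \ref{lem:sign} would give $\theta$ the same strict sign at both margins, contrary to Assumption \ref{assn:margin}. Since $G>0$, we conclude that
\begin{equation}\label{eq:key}
\wt\beta\phi'=\lambda\beta\quad\text{almost everywhere.}
\end{equation}

\emph{Step 4: the case $\wt\beta>0$.} By \eqref{eq:key}, $\phi(t)=\mu+\sigma t$, and $\sigma>0$ because $\phi$ is strictly increasing. Then \eqref{eq:phi} gives $\lambda=\sigma$, and \eqref{eq:key} gives $\wt\beta=\beta$. Moreover, $\wt G(\mu+\sigma t)=G(t)$, $\wt\Delta=\mu+\sigma\Delta$, and $\wt\psi-\sigma\psi$ is constant. Hence $\wt H_t=\sigma H_t$, and \eqref{eq:rep} gives $\wt T=\mu+\sigma T$.

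\emph{Step 5: the case $\wt\beta=0$.} It remains to show that $\beta=0$ in this case. Now $\Delta=\phi^{-1}(\wt T)$ on $\W\times\Y_0$. If the alternative payoffs are convex, then $\Delta(\cdot,y)$ is quasiconvex, and so is the limit in \eqref{eq:Dlimit}. Choose $\xi$ with $\alpha\cdot A\xi=1$, and recall that $\alpha\cdot A\omega=0$. Evaluating the limit at $z=s\omega+r\xi$ shows that
\[
\{(s,r):\ s\,g\cdot\omega+r\,g\cdot\xi+\beta h_G(r)\le0\}
\]
is a convex set. Since $g\cdot\omega\ne0$, the function $\beta h_G$ is convex. If the alternative payoffs are concave, the same argument shows that $\beta h_G$ is concave. The conclusion holds at both margins. If $\beta>0$, Lemma \ref{lem:sign} with $f=\beta G$ then contradicts Assumption \ref{assn:margin}. Hence $\beta=0=\wt\beta$.

Steps 4 and 5 prove (a). If $\beta>0$, then Step 4 applies and gives (b). \qedsymbol

\subsection{Proof of Proposition \ref{prop:primitive}}

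Put $f_\tau(\omega)=\pi^\infty(\omega)-\tau\omega_2$. Then $u_0^\infty=0$ and $u_1^\infty=f_\tau$. These do not depend on $y$, so neither does $V^\infty$, and \eqref{eq:recession} gives $\Delta^\infty=f_\tau$. Ties occur exactly at the zeros of $f_\tau$.

\emph{A tie at one date only.} The function $r\mapsto f_\tau(r\iota_1+\iota_2)$ on $[0,\infty)$ is convex or concave, is negative at zero, and tends to infinity. It therefore has a unique zero $r^*>0$, and it changes sign there. Let $\zeta^*=r^*\iota_1+\iota_2$. The ratio of the first two coordinates of $A^t\zeta^*$ is $r^*(\rho_1/\rho_2)^t$, so $f_\tau(A^t\zeta^*)\ne0$ for every integer $t\ne0$.

Let $\bar\rho=\max_i\rho_i$. As $t\to\infty$, the vector $\bar\rho^{-t}A^t\zeta^*$ converges to a positive multiple of $\iota_1$ or $\iota_2$, where $f_\tau$ is nonzero. Hence $\inf_{t\ge1}|f_\tau(\bar\rho^{-t}A^t\zeta^*)|>0$. Since $f_\tau$ is Lipschitz and $\|\bar\rho^{-t}A^t\|\le1$, there is a neighborhood $U$ of $\zeta^*$, relative to the closure of $\W$, such that
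\begin{equation}\label{eq:noties}
f_\tau(A^t\zeta)\ne0\quad\text{for all }\zeta\in U\text{ and }t\in\{-1,1,2,\ldots\}.
\end{equation}

\emph{Smoothness.} Let $Z$ be the set of $\zeta$ in the positive orthant such that $\pi^\infty$ fails to be differentiable at $A^t\zeta$ for some $t\ge-1$. This is a cone of Lebesgue measure zero that does not depend on $\tau$. By Fubini's theorem, there are $\eta_m\to0$ in $(0,\infty)^{d-2}$ such that each set $Z_m=\{r:(r,1,\eta_m)\in Z\}$ is null. When $d=2$, $\eta_m$ is absent. Lipschitz maps of the line preserve null sets, so
\[
\{\pi^\infty(r,1,\eta_m):\ r\in Z_m,\ m\ge1\}
\]
is null. It is empty if $\pi^\infty$ is differentiable on the orthant. Take $\tau$ outside this set.

For large $m$, the function $r\mapsto f_\tau(r,1,\eta_m)$ passes from negative to positive on a small interval around $r^*$. This gives $\zeta=(r,1,\eta_m)\in U$ with $f_\tau(\zeta)=0$, that is, $\pi^\infty(\zeta)=\tau$. By the choice of $\tau$, we have $\zeta\notin Z$, so $\omega=A^{-1}\zeta$ is smooth. By \eqref{eq:noties}, Definition \ref{def:margin}(i) holds and $\Delta^\infty(\omega,y)\ne0$. A convex or concave function that crosses zero from below has a positive derivative at the crossing whenever the derivative exists. Hence $\alpha=\nabla f_\tau(\zeta)$ has $\alpha_1>0$, which gives (iii).

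\emph{The margin.} Fix $y\in\Y_0$, with $y=0$ in Example \ref{ex:entry}. For small $h\ne0$, $\Delta(n(\zeta+h\iota_1),y)/n$ converges to a number with the sign of $h$. By continuity, there are $h_n\to0$ such that $w_n=nA^{-1}(\zeta+h_n\iota_1)$ satisfies $\Delta(Aw_n,y)=0$. In Example \ref{ex:entry}, $\Delta(w,1)-\Delta(w,0)=\kappa(w)$ is bounded above and away from zero. Along a subsequence, $\Delta(Aw_n,1)$ therefore converges to some $c(1)>0$. In both examples, (ii) holds with $\Y^*=\Y$, so $\theta=0$.

Finally, $\nu$ is the difference between a probability law and a translate of it. The translation is $c(1)$ in Example \ref{ex:entry} and a nonzero multiple of $\alpha_1$ in Example \ref{ex:invest}. Thus $\nu\ne0$, and this one margin serves as both margins in Assumption \ref{assn:margin}. \qedsymbol

\subsection{Proof of Proposition \ref{prop:rate}}

In this model, $\Delta(w,1)=\Delta(w,0)+\kappa$, and
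\begin{equation}\label{eq:H}
H(w)=E\,I(Aw+e),\qquad I(w)\coloneqq\int_{\Delta(w,0)}^{\Delta(w,0)+\kappa}G(t)\,dt\in[0,\kappa].
\end{equation}
Since $\Delta(\cdot,0)=\pi-\kappa+\beta H$, we have $\kappa G(\pi-\kappa)\le I\le\kappa G(\pi+\kappa)$. To verify \eqref{eq:pib}, put $\wt V=\sum_tb^tQ_0^t\psi$. Under the discount factor $b$ and profit $\pi_b$, it gives the value difference $\pi_b-\kappa(1-y)+bH=\Delta$. Hence it solves \eqref{eq:bellman} and generates the observed choice probabilities.

Let $\alpha=\nabla\pi^\infty(A\omega)$, and choose $\xi$ with $\alpha\cdot A\xi=1$. As in the previous proof, for all large integers $n$ there is $w_n=n\omega+o(n)$ with $\pi(Aw_n)=0$. By Lemma \ref{lem:flat}(a), $\pi(A(w_n+r\xi)+e)\to r+\alpha\cdot e$. Write $H^n(r)=H(w_n+r\xi)$. The bounds on $I$ give a number $r_0>0$ such that, for all large $n$, $H^n(-r_0)\le\kappa/4$ and $H^n(r_0)\ge3\kappa/4$. Since $0\le H\le\kappa$,
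\[
H^n(-3r_0)-2H^n(-r_0)+H^n(r_0)\ge\frac\kappa4,\qquad H^n(-r_0)-2H^n(r_0)+H^n(3r_0)\le-\frac\kappa4 .
\]
The corresponding second differences of $\pi$ are $O(1/n)$. If $\pi_b$ is convex or concave on the segment through these four points, its two second differences cannot have strictly opposite signs. By \eqref{eq:pib}, this requires $|b-\beta|\le C/n$. The points have norm $O(n)$, so we may take $n$ proportional to $R$. \qedsymbol

\subsection{Proof of Proposition \ref{prop:fail}}

By \eqref{eq:H}, $H$ is a Gaussian convolution of a bounded function, composed with $A$. Its first and second derivatives are therefore bounded. Part (c) follows from \eqref{eq:pib}. So does (a), because the smallest eigenvalue of $\nabla^2\pi$ is bounded away from zero on a closed ball.

For (b), the bounds on $I$, the condition $\pi'\ge c$, and the logistic tails give $|I(w)-\kappa\mathbf{1}\{w>0\}|\le C\exp(-c|w|)$. The step function contributes to $H''$ a multiple of the derivative of a Gaussian density. The remainder contributes the convolution of an exponentially decaying function with the second derivative of that density. Hence $|H''(w)|\le C\exp(-c'|w|)$ for some $c'>0$. It follows that $|H''|\le C\pi''$, so $\pi_b''\ge0$ for $b$ near $\beta$.

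For (d), we use a potential transformation in the sense of \citet{ng99}. The function $V$ is Lipschitz, and it is convex in $w$ as the maximum of the convex functions $J(\varsigma,\cdot)$. For $0<b\le\beta$, the payoffs $\wt u_k=u_k+(\beta/b-1)V$ are thus convex and Lipschitz. With $\wt V=(\beta/b)V$,
\[
\wt u_k+bQ_k\wt V=v_k+(\beta/b-1)V .
\]
Hence $\wt V$ solves \eqref{eq:bellman} for $(b,\wt u,F)$, and the value differences are unchanged. \qedsymbol

\subsection{Proof of Proposition \ref{prop:game}}

Let $V_i$ be firm $i$'s integrated value function, and let $P(a_{-i}|w,y)$ denote its rivals' choice probabilities. Put $W_i(w,a)=E\,V_i(Aw+e,a)$ and $D(w,a_{-i})=W_i(w,(1,a_{-i}))-W_i(w,(0,a_{-i}))$. Firm $i$ is active with probability $G_i(\Delta_i)$, where
\begin{align*}
\Delta_i(w,y)&=\sum_{a_{-i}}P(a_{-i}|w,y)\,[\pi_i(w,y,a_{-i})+\beta_iD(w,a_{-i})],\\
V_i(w,y)&=E\ve_{i0}+\Psi_i(\Delta_i(w,y))+\beta_i\sum_{a_{-i}}P(a_{-i}|w,y)\,W_i(w,(0,a_{-i})).
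\end{align*}
The alternative structure satisfies the same equations with the same $P$. As before, $\wt\Delta_i=\phi(\Delta_i)$ for the increasing homeomorphism $\phi=\wt G_i^{-1}\circ G_i$.

\emph{Step 1: limits when rivals' actions are certain.} Whatever its rivals do, any firm $j$ has an expected current payoff of at most $\max\{\bar\pi_j(w),0\}+C$. By being active exactly when $\bar\pi_j(w)>0$, it earns at least $\max\{\bar\pi_j(w),0\}-C$. Since $w$ is exogenous, $V_j$ is within a constant of a function of $w$ alone. Hence $D$ is bounded, and $\Delta_j-\bar\pi_j$ is bounded for every $j$. The same holds in the alternative structure.

Call a sequence $x_n\in\W$ \emph{settled at} $a_{-i}$ if, for each $j\ne i$, $\bar\pi_j(x_n)$ tends to $\infty$ when $a_j=1$ and to $-\infty$ when $a_j=0$. Bounded shifts of a settled sequence are settled at the same profile. Along such a sequence, $P(a_{-i}|x_n,y)\to1$ for every $y$, so
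\begin{align}
\Delta_i(x_n,y)&=\pi_i(x_n,y,a_{-i})+\beta_iD(x_n,a_{-i})+o(1),\label{eq:g1}\\
V_i(x_n,y)&=E\ve_{i0}+\Psi_i(\Delta_i(x_n,y))+\beta_iW_i(x_n,(0,a_{-i}))+o(1).\nonumber
\end{align}
The term in $W_i$ does not depend on $y$. Now suppose instead that $Ax_n$ is settled, fix any $a_{-i}$, and write $\Delta^k_n(e)=\Delta_i(Ax_n+e,(k,a_{-i}))$. By bounded convergence,
\begin{equation}\label{eq:g2}
D(x_n,a_{-i})=E\big[\Psi_i(\Delta_n^1(e))-\Psi_i(\Delta_n^0(e))\big]+o(1).
\end{equation}
Since $\Psi_i'=G_i$ and $\Delta_n^1-\Delta_n^0$ is bounded, it follows that
\begin{equation}\label{eq:g3}
D(x_n,a_{-i})=\begin{cases}o(1)&\text{if }\bar\pi_i(Ax_n)\to-\infty,\\ E[\Delta^1_n(e)-\Delta^0_n(e)]+o(1)&\text{if }\bar\pi_i(Ax_n)\to\infty.\end{cases}
\end{equation}
In the second case, \eqref{eq:g1} at $Ax_n+e$ shows that $D(x_n,a_{-i})$ equals an expected sunk cost up to $o(1)$. It is thus at least $\kappa_0+o(1)$. Equations \eqref{eq:g1}--\eqref{eq:g3} hold for the alternative structure along the same sequences, because $P$ is the same and $\wt\Delta_i$ diverges together with $\Delta_i$.

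\emph{Step 2: the asymptotic slope of $\phi$.} Choose $\xi$ so that $\nabla\bar\pi_j^\infty(A\omega)\cdot A\xi$ is nonzero for every $j$ with $\bar\pi_j^\infty(A\omega)=0$ and positive for $j=i$. For small $\epsilon>0$, the direction $\zeta=\omega-\epsilon\xi$ has $\bar\pi_j^\infty(\zeta)\ne0$ and $\bar\pi_j^\infty(A\zeta)\ne0$ for all $j$. It also has $\gamma\coloneqq\bar\pi_i^\infty(\zeta)>0>\bar\pi_i^\infty(A\zeta)$. Fix $y$. By \eqref{eq:g1} and \eqref{eq:g3}, there is a profile $a_{-i}$ such that, as $s\to\infty$,
\[
\Delta_i(s\zeta,y)=\pi_i(s\zeta,y,a_{-i})+o(1),\qquad\phi(\Delta_i(s\zeta,y))=\wt\pi_i(s\zeta,y,a_{-i})+o(1).
\]
Both profits are convex and Lipschitz in $s$, and both tend to infinity. Their slopes therefore converge to $\gamma$ and to some $\wt\gamma>0$.

Given $t_n\to\infty$, choose $s_n$ with $\pi_i(s_n\zeta,y,a_{-i})=t_n$. Evaluating the last display at $s_n+h$ gives $\phi(t_n+\gamma h+o(1))=\wt\pi_i(s_n\zeta,y,a_{-i})+\wt\gamma h+o(1)$ for every $h$. Since $\phi$ is increasing, we obtain, with $\lambda=\wt\gamma/\gamma>0$,
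\begin{equation}\label{eq:gphi}
\phi(t+r)-\phi(t)\to\lambda r\quad\text{as }t\to\infty,\text{ locally uniformly in }r .
\end{equation}
Consequently, $\wt D=\lambda D+o(1)$ in both cases of \eqref{eq:g3}.

\emph{Step 3: the implication of convexity.} Choose $w_n=n\omega+o(n)$ with $\bar\pi_i(Aw_n)=0$. Pass to a subsequence along which every $\bar\pi_j(Aw_n)$ converges in $[-\infty,\infty]$. The sequence $w_n$ is settled at some profile $a_{-i}$, and $\Delta_i(w_n,y)\to\infty$. Define the bounded function
\[
\Gamma(w)\coloneqq\lambda\beta_iD(w,a_{-i})-\wt\beta_i\wt D(w,a_{-i}).
\]
By \eqref{eq:g1} and \eqref{eq:gphi}, with profits evaluated at $(y,a_{-i})$,
\[
\delta_n\wt\pi_i(z)=\lambda\,\delta_n\pi_i(z)+\delta_n\Gamma(z)+o(1).
\]
By Lemma \ref{lem:flat}(a), $\delta_n\pi_i$ converges to a linear function. The functions $\delta_n\wt\pi_i$ are convex, uniformly Lipschitz, and zero at the origin. Along a further subsequence, they converge to a convex function on $\R^d$. Then $\delta_n\Gamma$ converges to a function that is convex, bounded, and zero at the origin. Such a function is zero, so
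\begin{equation}\label{eq:Gamma}
\delta_n\Gamma(z)\to0\quad\text{for every }z\in\R^d .
\end{equation}

\emph{Step 4: proof of (a).} If $\bar\pi_j(Aw_n)$ has a finite limit $c_j$, then $\bar\pi_j^\infty(A\omega)=0$. Lemma \ref{lem:flat}(a) then gives $\bar\pi_j(A(w_n+r\xi))\to c_j+r\,\nabla\bar\pi_j^\infty(A\omega)\cdot A\xi$, where the coefficient of $r$ is nonzero. If the limit is infinite, it is unaffected by shifts that grow slowly enough. A diagonal argument therefore yields $r_n\to\infty$, with $r_n=o(n)$, such that the points $x_n^\pm=w_n\pm r_n\xi$ have three properties: both sequences $Ax_n^\pm$ are settled, $\bar\pi_i(Ax_n^\pm)\to\pm\infty$, and, by \eqref{eq:Gamma}, $\Gamma(x_n^+)-\Gamma(x_n^-)\to0$. By Steps 1 and 2,
\[
\Gamma(x_n^-)\to0,\qquad\Gamma(x_n^+)=\lambda(\beta_i-\wt\beta_i)D(x_n^+,a_{-i})+o(1),\qquad D(x_n^+,a_{-i})\ge\kappa_0+o(1).
\]
Hence $\wt\beta_i=\beta_i$.

\emph{Step 5: proof of (b).} Now $Aw_n$ and $A^2w_n$ are settled, at $a_{-i}'$ and $a_{-i}''$ say, and $\bar\pi_i(A^2w_n)$ tends to $\infty$ or to $-\infty$. By Step 1, $D(Aw_n+z,a'_{-i})$ equals either $0$ or $E\kappa_i(A^2w_n+Az+e,a_{-i}',a_{-i}'')$, up to $o(1)$. The sunk cost is the difference of two functions that are flat along $A^2\omega$ with the same slope. Hence the increments in $z$ of $D(Aw_n+z,a_{-i}')$ vanish in the limit. So do those of $\wt D$, because $\wt D=\lambda D+o(1)$.

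Let $\alpha=\nabla\bar\pi_i^\infty(A\omega)$. By \eqref{eq:g1}, along a subsequence, $\Delta_i(Aw_n+z,y')\to c(y')+\alpha\cdot z$ for all $z$ and $y'$, where the constants $c(y')$ are finite and $c(1,a_{-i})-c(0,a_{-i})\ge\kappa_0$. By \eqref{eq:g1} for the alternative structure, $\phi(c(y')+\alpha\cdot z)$ is Lipschitz in $z$, so $\phi$ is Lipschitz.

Let $\nu$ be the law of $c(1,a_{-i})+\alpha\cdot e$ minus the law of $c(0,a_{-i})+\alpha\cdot e$. Then $\nu\ne0$ and $\theta=0$. Applying \eqref{eq:g2} to both structures, with $\wt\beta_i=\beta_i$, gives
\[
\delta_n\Gamma(z)\to h_f(\alpha\cdot Az),\qquad f=\beta_i(\lambda-\phi')G_i .
\]
By \eqref{eq:Gamma}, $h_f=0$, which is convex. Since $\theta=0$, Lemma \ref{lem:sign} forces $f=0$ almost everywhere. As $\beta_i>0$, the map $\phi$ is affine. \qedsymbol

\end{document}
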